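\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{construction}[thm]{Construction}

\newcommand{\eps}{\varepsilon}
\newcommand{\Exp}{\textsc{ExpTime}}
\newcommand{\Win}{\mathit{Win}}
\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}
\DeclareMathOperator{\lab}{lab}
\DeclareMathOperator{\enc}{enc}
\DeclareMathOperator{\win}{win}
\DeclareMathOperator{\UR}{UR}

\title{Enforcing Weak Infinite-Step Opacity\\ by a Publicly Known Supervisor Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weak $k$-step opacity requires that an intruder cannot pinpoint a visit to a secret state within the next $k$ observations. It can be verified at a cost independent of $k$, and the case $k=\infty$ reduces to a finite $k$. We ask whether it can be enforced in a finite deterministic system by a supervisor known to the intruder. For $k=\infty$, we prove that this problem is undecidable, even if the intruder observes only two events and the supervisor observes both of them. Either of two features suffices: controllable events that the supervisor does not observe, or neutral states, which are neither secret nor nonsecret. With neutral states, the supervisor may even observe everything. For the systems used in these proofs, the problem is decidable for finite $k$, but no computable bound on $k$ replaces $k=\infty$, and some of them can be made infinite-step opaque only by noncomputable supervisors.

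We also settle the remaining cases of nested observations for $k=\infty$. If the supervisor sees all that the intruder sees and neither feature is present, the problem is 3\Exp-complete, and it is 2\Exp-complete if, moreover, the supervisor sees every event. If the intruder sees all that the supervisor sees, it is 2\Exp-complete with or without the two features.
\end{abstract}

\section{Introduction}
A system is opaque if a passive intruder, who knows its model and sees some of its events, never becomes certain of a secret \citep{Bryans2008,SH2007}. Later observations may expose an earlier state. \citet{SH2011,SH2012a} therefore studied weak $k$-step opacity, which protects each visit to a secret state for $k$ further observations, and weak infinite-step opacity, which protects it forever. The strong variant of \citet{Falcone2015} hides also the fact that some visit took place.

For verification, the choice among these notions matters little. Infinite-step opacity of an $n$-state system coincides with $(2^n-2)$-step opacity \citep{Yin2017}. \citet{BM2023} verify weak $k$-step opacity in a single-exponential time that does not depend on $k$, and they reduce the strong notion to the weak one. All these verification problems are \textsc{PSpace}-complete \citep{BM2021,BM2023}. Their algorithm for the weak notion also handles \emph{neutral} states, which are neither secret nor nonsecret, at no extra cost. They remark that the role of such states is not well understood.

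A system that fails verification has to be repaired, and the classical tool is supervisory control \citep{RW1987}. We consider the usual setting in which the intruder knows the supervisor. Let $\Sigma_o$ be the events seen by the intruder, $\Sigma_s$ those seen by the supervisor, and $\Sigma_c$ the controllable events. For a single regular secret, and hence for current-state opacity, \citet{Dubreil2010} solved the case $\Sigma_o\cup\Sigma_c\subseteq\Sigma_s$; see also \citet{Badouel2007}. \citet{Cui2026} treat current-state opacity for $\Sigma_s\subseteq\Sigma_o$. For weak infinite-step opacity, \citet{SH2012b} gave a method for observable controllable events, and \citet{Xie2024} solved the case $\Sigma_s=\Sigma_o$ for arbitrary $\Sigma_c$, using doubly exponentially many information states. We know of no matching lower bound, and of no decidability result for a supervisor that sees more than the intruder. The overview of \citet{Yin2026} describes the notions of opacity as sharing one synthesis method, each with its own information state, and locates the main obstacle in incomparable observations.

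In this paper, we show that weak infinite-step opacity admits no such method, even for nested observations. The existence of a supervisor is undecidable for $\Sigma_o\subseteq\Sigma_s$ under the standard definition without neutral states. With neutral states, it is undecidable even for a supervisor that sees every event. Both results persist if we ask for a finite-state supervisor. We also determine the complexity of the remaining cases in Table~\ref{tab}. In particular, the doubly exponential cost in the setting of \citet{Xie2024} is unavoidable. In the decidable cases, our upper bounds hold uniformly for all $k$.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\hline
Assumption & No neutral states & Neutral states allowed\\
\hline
$\Sigma_s\subseteq\Sigma_o$ & 2\Exp-complete & 2\Exp-complete\\
$\Sigma_s=\Sigma$ & 2\Exp-complete & undecidable\\
$\Sigma_o\cup\Sigma_c\subseteq\Sigma_s$ & 3\Exp-complete & undecidable\\
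$\Sigma_o\subseteq\Sigma_s$ & undecidable & undecidable\\
\hline
\end{tabular}
\caption{Existence of a supervisor enforcing weak infinite-step opacity (Theorems~\ref{thm:main}, \ref{thm:upper}, and~\ref{thm:lower}). All lower bounds hold for $|\Sigma_o|=2$.}
\label{tab}
\end{table}

The reason for undecidability is that infinite-step opacity protects an unbounded family of secrets, one for each instant. A run may serve as an alibi for two instants, or serve as an alibi for one instant while needing an alibi for another. The first situation ties the supervisor's decisions on different runs into a grid. The second produces a chain of obligations that simulates a queue.

Undecidability is known for synthesis from general logical specifications relating several runs \citep{Bozzelli2015,Finkbeiner2020}. There the specification is part of the input, whereas our property is fixed. We use several classical tools: the lag systems of \citet{Wang1963}, the method of \citet{Hanf1974} for forcing noncomputable solutions, the subset construction for games \citep{Reif1984}, and addressed encodings of computations \citep{Stockmeyer1974,VS1985}. Our upper bounds turn the product automaton of \citet{BM2023} into a game, in the spirit of \citet{Xie2024}.

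\section{Preliminaries}
A \emph{discrete-event system} (DES) is a finite deterministic automaton $G=(Q,\Sigma,\delta,q_0)$ with a partial transition function. We write $\delta(s)$ for $\delta(q_0,s)$, and $L(G)$ for the set of strings $s$ for which $\delta(s)$ is defined. A DES comes with sets $\Sigma_o,\Sigma_s,\Sigma_c\subseteq\Sigma$ as above, and with disjoint sets $Q_S,Q_{NS}\subseteq Q$ of \emph{secret} and \emph{nonsecret} states. The other states are \emph{neutral}. The projections $P$ and $P_s$ erase the events outside $\Sigma_o$ and $\Sigma_s$, respectively. A \emph{silent cycle} is a cycle of $G$ with no event of $\Sigma_o$.

A \emph{control pattern} is a subset of $\Sigma$ containing $\Sigma-\Sigma_c$. A \emph{supervisor} is a function $f$ from $\Sigma_s^*$ to control patterns. It is \emph{finite-state} if it is computed by a finite automaton with outputs. The closed-loop language $L(f/G)$ is the least language that contains $\eps$ and contains $sa$ whenever $s\in L(f/G)$, $sa\in L(G)$, and $a\in f(P_s(s))$.

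The following is the definition of \citet{BM2023}, applied to a sublanguage of $L(G)$.

\begin{defn}
Let $k\in\mathbb N\cup\{\infty\}$. A prefix-closed language $K\subseteq L(G)$ is \emph{weakly $k$-step opaque} ($k$-SO) if, for every $st\in K$ with $\delta(s)\in Q_S$ and $|P(t)|\le k$, there is $s't'\in K$ with $P(s')=P(s)$, $P(t')=P(t)$, and $\delta(s')\in Q_{NS}$. The DES $G$ is \emph{$k$-enforceable} if $L(f/G)$ is $k$-SO for some supervisor $f$.
\end{defn}

The string $s't'$ must belong to the closed loop, because the intruder knows $f$. The case $k=0$ is current-state opacity.

\section{Undecidability of Enforcing Weak Infinite-Step Opacity}
In this section, we consider two classes of DESs. In both, $|\Sigma_o|=2$ and there are no silent cycles.
\begin{itemize}
\item In the class $\C_1$, there are no neutral states, and $\Sigma_o\subseteq\Sigma_s=\Sigma-\Sigma_c$.
\item In the class $\C_2$, neutral states are allowed, and $\Sigma_s=\Sigma$.
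\end{itemize}

\begin{thm}\label{thm:main}
The following holds for each of the classes $\C_1$ and $\C_2$.
\begin{enumerate}
\item It is undecidable whether a given DES of the class is $\infty$-enforceable. It is also undecidable whether it is $\infty$-enforceable by a finite-state supervisor.
\item There is no computable function $\kappa\colon\mathbb N\to\mathbb N$ such that every $\kappa(n)$-enforceable $n$-state DES of the class is $\infty$-enforceable.
\item Some DES of the class is $\infty$-enforceable, but not by any computable supervisor.
\end{enumerate}
\end{thm}

We first introduce a convenient way to describe systems, then give one reduction for each class. The theorem is proved in Section~\ref{sec:finite}.

\subsection{Schemes and Policies}
A \emph{scheme} $H$ is a finite directed graph with vertex set $V$ and an initial vertex $v_0$. Every vertex is secret, nonsecret, or neutral. Every edge has a label from an alphabet $\Gamma$, and is controllable or uncontrollable. Edges leaving the same vertex may have the same label. All paths start in $v_0$. For a path $\pi$, we denote its label by $\lab(\pi)$, and its vertex at \emph{position} $j$, that is, after $j$ edges, by $\pi[j]$.

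A \emph{policy} is a nonempty prefix-closed set $\Pi$ of paths that is closed under appending uncontrollable edges. It is \emph{exclusive} if every $\pi\in\Pi$ has at most one extension in $\Pi$ by a single controllable edge. An \emph{alibi} for a pair $(w,j)$ is a path $\pi'\in\Pi$ such that $\lab(\pi')=w$ and $\pi'[j]$ is nonsecret. The policy is \emph{$k$-opaque} if $(\lab(\pi),j)$ has an alibi whenever $\pi\in\Pi$, $\pi[j]$ is secret, and $|\pi|-j\le k$. We call a policy regular or decidable if it is so as a language over the edges.

In the constructions, a \emph{chain} is a sequence of edges or transitions whose inner vertices or states are new.

\begin{construction}\label{con:des}
Given a scheme $H$, fix $\ell\ge1$ and an injective code $h\colon\Gamma\cup\{!\}\to\{0,1\}^\ell$, where $!$ is a new letter. The DES $G(H)$ has the events $0$ and $1$, an event $u_e$ for every edge $e$, and an event $c_e$ for every controllable edge $e$. We set $\Sigma_o=\{0,1\}$, and $\Sigma_c$ consists of the events $c_e$. The states include $V$, the initial state is $v_0$, and the transitions are as follows.
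\begin{enumerate}
\item For every $v\in V$, there is a transition $(v,0,\hat v)$ to a new state $\hat v$.
\item For every uncontrollable edge $e=(v,a,v')$, there is a chain from $\hat v$ to $v'$ labeled $u_eh(a)$.
\item For every controllable edge $e=(v,a,v')$, there is a transition $(\hat v,c_e,\hat e)$ to a new state $\hat e$, and a chain from $\hat e$ to $v'$ labeled $u_eh(a)$.
\item For distinct controllable edges $e,e'$ with the same source, there is a transition $(\hat e,c_{e'},\mathit{err})$. A chain labeled $h(!)$ leads from the new state $\mathit{err}$ to a new state $\mathit{trap}$.
\end{enumerate}
The states of $V$ keep their status, $\mathit{trap}$ is secret, and all other states are nonsecret.
\hfill$\diamond$
\end{construction}

For the least possible $\ell$, the construction is polynomial. It creates no silent cycles and no new neutral states. For an edge $e$ labeled $a$, let $\enc(e)=0c_eu_eh(a)$ if $e$ is controllable, and $\enc(e)=0u_eh(a)$ otherwise. We extend $\enc$ to paths by concatenation. The strings $P(\enc(\pi))$ and $\lab(\pi)$ determine each other. For a policy $\Pi$, let $K(\Pi)$ be the set of prefixes of the strings $\enc(\pi)0$ with $\pi\in\Pi$.

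\begin{lem}\label{lem:des}
Let $H$ be a scheme, and let $G=G(H)$.
\begin{enumerate}
\item For any $\Sigma_s$, if $L(f/G)$ is $\infty$-SO, then $\Pi_f=\{\pi\mid\enc(\pi)\in L(f/G)\}$ is an $\infty$-opaque policy. It is exclusive if $\Sigma_s\cap\Sigma_c=\emptyset$, and decidable if $f$ is computable.
\item If $\Pi$ is a $k$-opaque policy, then $K(\Pi)$ is $k$-SO.
\item Let $\Pi$ be a policy. If $\Sigma_s=\Sigma$, or if $\Pi$ is exclusive and $\Sigma_s=\Sigma-\Sigma_c$, then $K(\Pi)=L(f/G)$ for some supervisor $f$, which can be chosen finite-state if $\Pi$ is regular.
\end{enumerate}
\end{lem}
\begin{proof}
To prove (1), notice that the encoding of an uncontrollable edge has no controllable event, so $\Pi_f$ is a policy. Consider a string of $L(G)$ whose observation has length divisible by $\ell+1$. If the observation ends with $h(!)$, the string leads to $\mathit{trap}$. Otherwise, the string encodes a path. Now let $\pi\in\Pi_f$ with $\pi[j]$ secret, and write $\enc(\pi)=st$, where $s$ encodes the first $j$ edges. The string $s't'$ supplied by opacity encodes a path $\pi'\in\Pi_f$ with the same label, and $s'$ encodes its first $j$ edges. Hence $\pi'$ is an alibi.

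Suppose that $\Sigma_s\cap\Sigma_c=\emptyset$ and that $\pi e,\pi e'\in\Pi_f$ for distinct controllable edges $e,e'$. The supervisor takes the same decision after $\enc(\pi)0$ and after $\enc(\pi)0c_e$. Therefore, $\enc(\pi)0c_ec_{e'}h(!)\in L(f/G)$. Every string with this observation leads to $\mathit{trap}$, which contradicts opacity. The claim on computability is immediate.

To prove (2), let $st\in K(\Pi)$ with $\delta(s)\in Q_S$ and $|P(t)|\le k$. Then $s$ encodes a path, say of length $j$. Let $\pi\in\Pi$ be a shortest path such that $st$ is a prefix of $\enc(\pi)0$. Each of its last $|\pi|-j$ edges contributes an observable event to $t$, and so $|\pi|-j\le k$. If $\pi'$ is an alibi for $(\lab(\pi),j)$, then a prefix of $\enc(\pi')0$ is the required string $s't'$.

To prove (3), let $f$ enable $c_e$ exactly on the observations $P_s(\enc(\pi)0)$ with $\pi e\in\Pi$. This set of observations is regular if $\Pi$ is. Each of them determines $\pi$, because the supervisor sees all events $u_e$. Thus, in a state $\hat v$, the supervisor enables exactly the extensions that belong to $\Pi$. In a state $\hat e$, it enables no controllable event in the first case, and only $c_e$ in the second. Hence $\mathit{err}$ is never reached, and $L(f/G)=K(\Pi)$.
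\end{proof}

\subsection{Growing Automata}
Let $\Lambda$ be an alphabet, let $\#\notin\Lambda$ be a border symbol, and set $\Delta=\Lambda\cup\{\#\}$. The elements of $\Win=\Delta\Lambda\Delta$ are \emph{windows}. For $\rho\in\Lambda^t$ and $1\le j\le t$, the window $\win_j(\rho)$ consists of the $j$th symbol of $\rho$ and its two neighbors in $\#\rho\#$. A pair of windows \emph{fits} if it has the form $(xyz,yzz')$.

A \emph{growing automaton} $A=(\Lambda,\lambda,B,\varphi)$ has a start symbol $\lambda\in\Lambda$, a nonempty set $B\subseteq\Lambda$, and a partial function $\varphi\colon\Win\to\Lambda$. A \emph{computation} of $A$ is a finite or infinite sequence of rows such that
\[
\rho_1=\lambda,\qquad \rho_{t+1}=\varphi(\win_1(\rho_t))\cdots\varphi(\win_t(\rho_t))\,b_t\quad\text{with } b_t\in B.
\]

Let $M$ be a deterministic Turing machine started on a blank one-way infinite tape. We assume that its head moves only in even-numbered steps, and that accepting and rejecting configurations repeat forever. In the $t$th configuration, the head is then within the first $\lceil t/2\rceil$ cells. We write the control state into the scanned cell, take for $\varphi$ the local update rule of $M$, and let $B$ contain only the blank. The row $\rho_t$ then consists of the first $t$ cells of the $t$th configuration. Finally, we make $\varphi$ undefined exactly on the windows whose middle symbol carries the rejecting state. The resulting automaton $A_M$ has an infinite computation if and only if $M$ does not reject. We say that $M$ \emph{rejects at time $T$} if its $T$th configuration is the first rejecting one.

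We need one more automaton. Fix disjoint recursively enumerable sets $X_0,X_1$ of positive integers that no decidable set separates \citep{Rogers1967}. Let $B$ consist of two blanks that carry the bits $0$ and $1$ on a read-only track. Consider the machine that enumerates both sets and rejects if it finds $t\in X_i$ such that the bit of $b_t$ is not $i$. The corresponding growing automaton $A_*$ has an infinite computation, but no computable one.

\subsection{Unobservable Controllable Events}
We represent the $j$th cell of a growing automaton by a path, called token $j$, that leaves a common clock at time $j$. An exclusive policy assigns at most one window to each token at each time. Only tokens $j-1$ and $j$ can be alibis for the instant $j$, and tests eliminate both of them if their windows disagree.

\begin{construction}\label{con:one}
Let $A=(\Lambda,\lambda,B,\varphi)$. We add a symbol $\bot$ for a missing window; no pair containing $\bot$ fits. A \emph{test} is a triple $(i,\omega,\omega')$, where $i\in\mathbb Z_3$ and $(\omega,\omega')\in(\Win\cup\{\bot\})^2$ does not fit. The labels of the scheme $H_1(A)$ are the tests and a letter $a$. Its vertices are
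\begin{itemize}
\item the \emph{clock vertices} $v_0,v_1$, which are nonsecret, and $z_i$ for $i\in\mathbb Z_3$, which are secret;
\item the \emph{token vertices} $[i,\alpha,\omega]\in\mathbb Z_3\times\{0,1,2\}\times\Win$, which are secret if $\alpha=2$ and nonsecret otherwise;
\item a nonsecret sink.
\end{itemize}
The uncontrollable edges are the following.
\begin{enumerate}
\item There are edges $v_0\to v_1\to z_2$ and $z_i\to z_{i+1}$ labeled $a$.
\item Every test $(i,\omega,\omega')$ labels an edge to the sink from every clock vertex and every token vertex, except the vertices $[i,\cdot,\omega]$ and $[i+1,\cdot,\omega']$.
\end{enumerate}
The controllable edges, all labeled $a$, are the following.
\begin{enumerate}\setcounter{enumi}{2}
\item There are edges $v_0\to[1,0,\#\lambda\#]$, $v_1\to[2,0,xb\#]$, and $z_i\to[i+1,0,xb\#]$, for all $x\in\Lambda$ and $b\in B$.
\item There is an edge $[i,\alpha,\omega]\to[i,\min\{\alpha+1,2\},x\varphi(\omega)y]$ whenever $\varphi(\omega)$ is defined, $y\in\Lambda$, and $x\in\Delta$ equals $\#$ exactly if $\omega$ begins with $\#$.\hfill$\diamond$
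\end{enumerate}
\end{construction}

\begin{lem}\label{lem:one}
The scheme $H_1(A)$ has no neutral vertices, and the following holds.
\begin{enumerate}
\item It has an exclusive $\infty$-opaque policy if and only if $A$ has an infinite computation. If such a policy is decidable, then $A$ has a computable infinite computation.
\item If $M$ accepts, then $H_1(A_M)$ has a regular exclusive $\infty$-opaque policy.
\item If $M$ rejects at time $T$, then $H_1(A_M)$ has an exclusive policy that is $k$-opaque for all $k<\lfloor T/2\rfloor$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\Pi$ be an exclusive policy. For $1\le j\le t$, it contains at most one path labeled $a^t$ that enters the token vertices by its $j$th edge. We call this path \emph{token $j$}. The first component of its token vertices is $j\bmod 3$. Let $\omega_j^t$ be the window in its last vertex, and set $\omega_j^t=\bot$ if there is no such path.

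Every path is labeled $a^t$ or $a^t\theta$ for a test $\theta$, and can be secret only at positions $j$ with $2\le j\le t$. Fix such $j$ and $t$. Among the paths labeled $a^t$, exactly tokens $j-1$ and $j$ are nonsecret at position $j$. We claim that
\begin{equation}\label{eq:fit}
(a^t,j)\text{ and all pairs }(a^t\theta,j)\text{ have alibis}\iff(\omega_{j-1}^t,\omega_j^t)\text{ fits.}
\end{equation}
If the pair does not fit, then $\theta=(j-1,\omega_{j-1}^t,\omega_j^t)$ is a test. Each of the two tokens is missing or has no edge labeled $\theta$, so $(a^t\theta,j)$ has no alibi. If the pair fits, both tokens exist. A test $(i,\omega,\omega')$ that blocks both of them satisfies $\{j-1,j\}\subseteq\{i,i+1\}$ in $\mathbb Z_3$. This forces $i=j-1$ and $(\omega,\omega')=(\omega_{j-1}^t,\omega_j^t)$, which is impossible for a test. This proves~\eqref{eq:fit}.

The clock path labeled $a^t\theta$ belongs to every policy and is secret at all positions $2,\dots,t$. Hence $\Pi$ is $\infty$-opaque if and only if all pairs in~\eqref{eq:fit} fit. Moreover, $\Pi$ is $k$-opaque if the pairs with $t-j\le k$ fit.

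To prove (1), assume that all pairs fit. Then no $\omega_j^t$ is $\bot$; for $t=1$, this follows from prefix closure. By construction, $\omega_1^t$ begins with $\#$ and $\omega_t^t$ ends with $\#$. Consequently, $\omega_j^t=\win_j(\rho_t)$, where $\rho_t$ is the string of the middle symbols of $\omega_1^t,\dots,\omega_t^t$. By items 3 and 4 of the construction, $\rho_1,\rho_2,\dots$ is a computation, and it can be computed from $\Pi$. Conversely, given an infinite computation, these items provide all the edges needed for an exclusive policy with $\omega_j^t=\win_j(\rho_t)$, and all pairs of this policy fit.

To prove (2), choose $T$ such that every row after $\rho_T$ is $\rho_T$ followed by blanks. Then $\win_j(\rho_t)$ depends only on $\min\{j,T+2\}$ and $\min\{t-j,T+2\}$. The policy just described is therefore regular.

To prove (3), let $\rho_t$ be the first $t$ cells of the $t$th configuration of $M$, also for $t>T$. Let $p\le\lceil T/2\rceil$ be the final head position. There is an exclusive policy with $\omega_j^t=\win_j(\rho_t)$, except that $\omega_p^t=\bot$ for $t>T$. A pair that does not fit has $j\le p+1$ and $t>T$. Hence it has $t-j\ge T-p\ge\lfloor T/2\rfloor$.
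\end{proof}

\subsection{Neutral States}
A supervisor that sees every event need not make exclusive choices, so the previous reduction does not apply to $\C_2$. Instead, we arrange that every alibi for position $j$ is secret at position $j+1$, and can be driven uncontrollably to an observation where it needs an alibi of its own.

We first turn a growing automaton $A$ into a queue. Its \emph{rules} are $xyz\to\varphi(xyz)$, for the windows on which $\varphi$ is defined, and $x\#z\to b\#$, for $x,z\in\Lambda$ and $b\in B$. A rule $xyz\to o$ applies to a queue that begins with $xyz$. It removes $x$ and appends $o$. The initial queue is $\#\lambda\#$.

From the queue $\#\rho_t\#$, the first $t$ steps must apply $\varphi$ to the windows of $\rho_t$, and the next step produces $\#\rho_{t+1}\#$ for some choice of $b_t$. Infinite runs of the queue thus correspond effectively to infinite computations of $A$. The length of the queue never decreases.

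For a run with rules $r_1,r_2,\dots$, let $w_1=\#\#\lambda\#$, and let $w_{j+1}$ be $w_j$ followed by the right-hand side of $r_j$. Before step $j$, the queue is $w_j$ without its first $j$ letters.

\begin{construction}\label{con:two}
Let $A$ be a growing automaton, and let $F\subseteq\Lambda$. The scheme $H_2(A,F)$ has the labels $\Delta\cup\{\star_0,\star_1\}$, an initial vertex $v_0$, and a sink. Indices $i$ and $p$ range over $\mathbb Z_2$. A $\Delta$-edge stands for one edge for each letter of $\Delta$.
\begin{enumerate}
\item The \emph{seed} is an uncontrollable chain from $v_0$ to the sink labeled $w_1\star_1$. Its vertex at position $1$ is secret.
\item \emph{Guard $i$} has vertices $g_{i,0}$ and $g_{i,1}$, $\Delta$-edges $v_0\to g_{i,1}$ and $g_{i,p}\to g_{i,p+1}$, and edges labeled $\star_i$ from both its vertices to the sink. These edges are uncontrollable. The vertex $g_{i,i+1}$ is nonsecret.
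\item There are vertices $y_0,y_1$ with controllable $\Delta$-edges $v_0\to y_1$ and $y_p\to y_{p+1}$.
\item For every rule $r=(xyz\to o)$ and every $i$, there are vertices $r_i^1,\dots,r_i^5$. The vertex $r_i^1$ is nonsecret and $r_i^2$ is secret. Controllable $\Delta$-edges enter $r_i^1$ from $y_{i-1}$ and, if $i=1$, from $v_0$. The further controllable edges are
\[
r_i^1\xrightarrow{x}r_i^2\xrightarrow{y}r_i^3,\qquad
r_i^3\xrightarrow{z}r_i^4,\qquad r_i^3\xrightarrow{z}r_i^5,\qquad
r_i^4\xrightarrow{\Delta}r_i^4,\qquad r_i^4\xrightarrow{\Delta}r_i^5 .
\]
From $r_i^5$ to the sink, there is an uncontrollable edge labeled $\star_i$ and, unless $y\in F$, an uncontrollable chain labeled $o\star_{i+1}$.
\end{enumerate}
All vertices whose status was not specified are neutral.
\hfill$\diamond$
\end{construction}

Below, integer indices of $\star$ and of vertices are read modulo $2$. Let $w\in\Delta^*$ and $j\ge1$, and let $r$ be a rule whose left-hand side consists of the letters $j+1$, $j+2$, and $j+3$ of $w$. There is exactly one path $\pi(w,j,r)$ that is labeled $w$, visits $r_j^1$ at position $j$, and ends in $r_j^5$. It is nonsecret only at position $j$ and secret only at position $j+1$. Every path that ends in a vertex $r_i^5$ has this form.

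We call $(w,j)$ a \emph{debt} of a policy if the policy contains a path labeled $w\star_j$ that is secret at position $j$. For an illustration, let $\varphi(\#\lambda\#)=\lambda'$ and $F=\emptyset$. The seed creates the debt $(\#\#\lambda\#,1)$. Its alibi uses the rule $\#\lambda\#\to\lambda'$ and creates the debt $(\#\#\lambda\#\lambda',2)$. The next alibi creates a debt $(\#\#\lambda\#\lambda'b\#,3)$, which represents the queue $\#\rho_2\#$.

\begin{lem}\label{lem:two}
Let $F_M$ be the set of symbols of $A_M$ that carry the accepting state.
\begin{enumerate}
\item Assume that no computation of $A$ contains a symbol of $F$. Then $H_2(A,F)$ has an $\infty$-opaque policy if and only if $A$ has an infinite computation. If such a policy is decidable, then $A$ has a computable infinite computation.
\item If $M$ accepts, then $H_2(A_M,F_M)$ has a regular $\infty$-opaque policy.
\item If $M$ rejects at time $T$, then $H_2(A_M,F_M)$ has a $T$-opaque policy.
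\end{enumerate}
\end{lem}
\begin{proof}
Under the assumption of (1), let $\Pi$ be an $\infty$-opaque policy. We construct an infinite run such that every $(w_j,j)$ is a debt. The seed gives the debt $(w_1,1)$. If $(w_j,j)$ is a debt, then $\Pi$ contains a path $\pi'$ labeled $w_j\star_j$ that is nonsecret at position $j$. A guard path with this label belongs to guard $j$ and is in the neutral vertex $g_{j,j}$ at position $j$. Therefore, $\pi'[j]=r_j^1$ for some rule $r$. Since $\pi'$ ends with $\star_j$ and not with $\star_{j+1}$, it is the path $\pi(w_j,j,r)$ followed by the edge labeled $\star_j$.

Thus, there is a rule $r$ that applies to the current queue and satisfies $\pi(w_j,j,r)\in\Pi$. We take any such rule as the next one; it can be found if $\Pi$ is decidable. Its middle symbol is $\#$ or occurs in a computation, and so is not in $F$. The uncontrollable chain therefore extends $\pi(w_j,j,r)$ to a path of $\Pi$ labeled $w_{j+1}\star_{j+1}$. This path is secret at position $j+1$, and hence $(w_{j+1},j+1)$ is a debt.

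For the other claims, consider a run of length $J\le\infty$, and let $\pi_j$ be the path $\pi(w_j,j,r)$, where $r$ is the $j$th rule of the run. Let $\Pi$ be the least policy containing all the paths $\pi_j$. It consists of the prefixes of the seed, of the guard paths, and of the uncontrollable continuations of the paths $\pi_j$. A secret position of a path of $\Pi$ is of one of three kinds.
\begin{enumerate}
\item[(a)] The label is in $\Delta^*$, and the position is some $j\ge1$. Then guard $j+1$ provides an alibi.
\item[(b)] The label is $w_j\star_j$ and the position is $j+1$, where $j\le J$. Then guard $j$ provides an alibi.
\item[(c)] The label is $w_j\star_j$ and the position is $j$, where $j\le J+1$. If $j\le J$, then $\pi_j$ followed by the edge labeled $\star_j$ is an alibi.
\end{enumerate}
If $J=\infty$, the policy is $\infty$-opaque, which completes the proof of (1). If $J$ is finite, only the debt $(w_{J+1},J+1)$ may lack an alibi.

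To prove (2), we stop the run after the first rule whose middle symbol is in $F_M$. The last debt then does not arise. The policy is the union of the guard paths and a finite set, and so it is regular. To prove (3), we stop at the queue $\#\rho_T\#$. The secret position of the last debt is followed by $T+3$ edges, and so the policy is $T$-opaque.
\end{proof}

\subsection{Finite versus Infinite $k$}\label{sec:finite}
We can now prove the main result.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the class $\C_1$, let $G_M=G(H_1(A_M))$ with $\Sigma_s=\Sigma-\Sigma_c$. For the class $\C_2$, let $G_M=G(H_2(A_M,F_M))$ with $\Sigma_s=\Sigma$. Lemmas~\ref{lem:des}, \ref{lem:one}, and~\ref{lem:two} give two facts. If $M$ accepts, then $G_M$ is $\infty$-enforceable by a finite-state supervisor. If $M$ rejects at time $T$, then $G_M$ is not $\infty$-enforceable, but it is $k$-enforceable for all $k<\lfloor T/2\rfloor$.

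No decidable set contains all accepting machines and no rejecting one, which proves (1). Suppose that a function $\kappa$ as in (2) exists, and let $n$ be the number of states of $G_M$. If $M$ rejects at time $T$, then $\lfloor T/2\rfloor\le\kappa(n)$. We could thus decide by simulation whether $M$ rejects, which is impossible. For (3), we apply the same lemmas to $H_1(A_*)$ and $H_2(A_*,\emptyset)$.
\end{proof}

The next result applies to both $\C_1$ and $\C_2$. It shows that their undecidability is caused by the unbounded delay.

\begin{thm}\label{thm:finite}
Given a finite $k$ and a DES with $\Sigma_o\subseteq\Sigma_s$ and no silent cycles, it is decidable whether the DES is $k$-enforceable.
\end{thm}
\begin{proof}
Let $n=|Q|$. The \emph{record} of $s\in L(G)$ is the triple $(\delta(s),S,N)$. Here $S$ is the set of the numbers $|P(t)|\le k$ over the factorizations $s=s_1t$ with $\delta(s_1)\in Q_S$, and $N$ is defined likewise for $Q_{NS}$. The record of $sa$ is determined by $a$ and the record of $s$. The language $K=L(f/G)$ is $k$-SO if and only if every $w\in\Sigma_o^*$ is \emph{safe}, meaning that, over the strings of $K$ with observation $w$, the union of the sets $S$ is contained in the union of the sets $N$.

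Let $K_w$ be the set of strings of $K$ with observation $w$ that are empty or end with an event of $\Sigma_o$. The \emph{type} of $z\in P_s(K_w)$ is the set of records of the strings $s\in K_w$ with $P_s(s)=z$. The \emph{position} at $w$ is the multiset of these types. It is finite, because there are no silent cycles.

The \emph{plan} of $z$ consists of the decisions $f(zy)$ for $y\in(\Sigma_s-\Sigma_o)^*$ with $|y|<n$. Since $\Sigma_o\subseteq\Sigma_s$, the plans of different strings $z$, for the same or different $w$, can be chosen independently. The types and plans at $w$ determine whether $w$ is safe, and determine the position at $wa$ for each $a\in\Sigma_o$. We thus obtain an effective game. A move assigns a plan to every element of the position, and the opponent answers by an event $a\in\Sigma_o$. The DES is $k$-enforceable if and only if safe moves can be made forever.

Every position has finitely many moves. By K\"onig's lemma, a lost game is therefore lost within a bounded number of rounds, and so losing is semidecidable.

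Write $\mu\preceq\nu$ if the multisets $\mu$ and $\nu$ have the same support and $\mu\subseteq\nu$. A move at $\mu$ can be imitated at $\nu$ by giving each extra element the plan of an element of the same type. This preserves safety, and the successors are again related by $\preceq$. The set of winning positions is thus upward closed, and it has finitely many minimal elements by Dickson's lemma. Consequently, the game is won if and only if there is a finite set $\mathcal F$ of positions such that the upward closure of $\mathcal F$ contains the initial position, and every member of $\mathcal F$ has a safe move with all successors in this closure. This condition can be checked for each $\mathcal F$, and so winning is semidecidable as well.
\end{proof}

\section{Complexity of the Decidable Cases}
In this section, we prove the remaining entries of Table~\ref{tab}.

\subsection{Upper Bounds}
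We first consider decisions that the intruder can predict. Let $\Sigma'\subseteq\Sigma_o$ with projection $P'$, and let $\D$ be a nonempty family of sets of transitions of $G$. A \emph{public strategy} is a function $g\colon\Sigma'^*\to\D$. It allows a transition after a string $s$ if the transition belongs to $g(P'(s))$. We denote the resulting language by $L(g)$.

\begin{lem}\label{lem:game}
Let $G$ have $n$ states, possibly including neutral ones, and let $k\in\mathbb N\cup\{\infty\}$. Apart from reading $k$, the existence of a public strategy $g$ such that $L(g)$ is $k$-SO can be decided in time $2^{2^{O(n)}}(|\D||\Sigma|)^{O(1)}$. If such a strategy exists, a finite-state one does. With $N=2^n+4^n$, the answer is the same for all $k\ge N2^N$, including $k=\infty$.
\end{lem}
\begin{proof}
For $D\in\D$ and $X\subseteq Q$, let $\UR_D(X)$ be the set of states reachable from $X$ by transitions of $D$ with events outside $\Sigma_o$. For $a\in\Sigma_o$, let $\delta_D(X,a)$ be the set of states reached from $\UR_D(X)$ by one $a$-transition of $D$. We consider $N$ \emph{nodes}: the sets $X\subseteq Q$ and the pairs $(X_1,X_2)$ of such sets. The \emph{$D$-steps} are
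\begin{gather*}
X\xrightarrow{a}\delta_D(X,a),\qquad
X\xrightarrow{\eps}(\UR_D(X)\cap Q_S,\ \UR_D(X)\cap Q_{NS}),\\
(X_1,X_2)\xrightarrow{a}(\delta_D(X_1,a),\delta_D(X_2,a)).
\end{gather*}
A \emph{$g$-walk} starts in $\{q_0\}$ and, having read $w$, uses $g(P'(w))$-steps. Its \emph{age} is the number of steps after its $\eps$-step.

Since $\Sigma'\subseteq\Sigma_o$, all strings with the same observation are subject to the same decision. Consider the $g$-walk that reads $x$, takes the $\eps$-step, and reads $y$. By induction, it ends in a pair $(X_1,X_2)$, where
\[
X_1=\{\delta(st)\mid st\in L(g),\ P(s)=x,\ P(t)=y,\ \delta(s)\in Q_S,\ t\in\{\eps\}\cup\Sigma^*\Sigma_o\},
\]
and $X_2$ is defined likewise for $Q_{NS}$. Call the pair \emph{bad} if $X_1\ne\emptyset$ and $X_2=\emptyset$. Then $L(g)$ is $k$-SO if and only if no $g$-walk of age at most $k$ ends in a bad pair.

We now define a safety game. The initial position contains only the node $\{q_0\}$. The position after a nonempty string $z\in\Sigma'^*$ is the set of end nodes of the $g$-walks whose label projects to $z$ and whose last step reads a letter of $\Sigma'$. For finite $k$, we annotate every pair with its least age and discard the pairs of age greater than $k$. A move is a choice of $D\in\D$. It loses if a bad pair of age at most $k$ is reachable from the position by $D$-steps not labeled in $\Sigma'$. Otherwise, the opponent chooses $a\in\Sigma'$, and the position, $D$, and $a$ determine the next position. If $\Sigma'=\emptyset$, there is only one move.

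The winning strategies are exactly the required public strategies. There are at most $2^N$ positions for $k=\infty$, and at most $(k+2)^N$ otherwise. A finite safety game can be solved in polynomial time, and positional strategies suffice to win it.

Suppose that the game for $k=\infty$ is lost. The opponent then forces a loss using fewer than $2^N$ letters. Hence, for every $g$, some $g$-walk reaches a bad pair while reading fewer than $2^N$ letters of $\Sigma'$. These letters split the walk into segments with a constant decision. Removing cycles within the segments leaves a $g$-walk with at most $N2^N$ steps. Therefore, the game is lost for every $k\ge N2^N$. For these $k$, we solve the game for $\infty$. For smaller $k$, there are $(k+2)^N=2^{2^{O(n)}}$ positions.
\end{proof}

If there are no neutral states and the supervisor sees the controllable events, then it needs only a finite amount of private information. For $z\in\Sigma_s^*$, let $Y(z)=\{\delta(s)\mid s\in L(G),\ P_s(s)=z\}$. Write $z\sim z'$ if $P(z)=P(z')$ and $Y(z)=Y(z')$. Since $Y(za)$ is determined by $Y(z)$ and $a$, the relation $z\sim z'$ implies $za\sim z'a$.

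\begin{lem}\label{lem:merge}
Let $G$ have no neutral states, and let $\Sigma_o\cup\Sigma_c\subseteq\Sigma_s$. If $G$ is $k$-enforceable, then it is $k$-enforceable by a supervisor that is constant on the classes of $\sim$.
\end{lem}
\begin{proof}
Let $K=L(f/G)$ be $k$-SO, and let $Z=P_s(K)$. Since $\Sigma_c\subseteq\Sigma_s$, induction on the length shows that every $s\in L(G)$ with $P_s(s)\in Z$ belongs to $K$. Define
\[
f'(z')=(\Sigma-\Sigma_c)\cup\bigcup\{f(z)\mid z\in Z,\ z\sim z'\},
\]
and let $K'=L(f'/G)$. Then $K\subseteq K'$.

We show by induction that every string of $P_s(K')$ is equivalent to a string of $Z$. This is clear for $\eps$. If $z'a\in P_s(K')$, then $a\in f'(z')$, and so there is $z\in Z$ with $z\sim z'$ and $a\in f(z)$. For an uncontrollable $a$, this follows from the induction hypothesis. Since $Y(za)=Y(z'a)\neq\emptyset$, there is $sa\in L(G)$ with $P_s(s)=z$. Then $s\in K$ and $sa\in K$, and hence $za\in Z$.

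As $\Sigma_o\subseteq\Sigma_s$, we obtain $P(K')=P(K)$. Now let $st\in K'$ with $|P(t)|\le k$. There is $s_1t_1\in K$ with $P(s_1)=P(s)$ and $P(t_1)=P(t)$. If $\delta(s_1)$ is nonsecret, this is the required string. Otherwise, $\delta(s_1)$ is secret, because there are no neutral states, and the opacity of $K$ supplies the required string. In both cases it lies in $K\subseteq K'$.
\end{proof}

\begin{thm}\label{thm:upper}
Given $G$ and $k\in\mathbb N\cup\{\infty\}$, deciding whether $G$ is $k$-enforceable is
\begin{enumerate}
\item in 2\Exp{} if $\Sigma_s\subseteq\Sigma_o$;
\item in 2\Exp{} if $\Sigma_s=\Sigma$ and there are no neutral states;
\item in 3\Exp{} if $\Sigma_o\cup\Sigma_c\subseteq\Sigma_s$ and there are no neutral states.
\end{enumerate}
In each case, finite-state supervisors suffice and, apart from reading $k$, the time bound does not depend on $k$.
\end{thm}
\begin{proof}
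For (1), we apply Lemma~\ref{lem:game} with $\Sigma'=\Sigma_s$ and one set of transitions for each control pattern.

For (2) and (3), let $G^+$ be the DES that generates $L(G)$ and is in the state $(\delta(s),Y(P_s(s)))$ after the string $s$. A state has the status of its first component. If $G$ has $n$ states, then $G^+$ has at most $n2^n$ states, and at most $n$ if $\Sigma_s=\Sigma$. Each assignment $\gamma$ of control patterns to the occurring sets $Y$ defines a set of transitions, namely those that leave a state $(q,Y)$ by an event of $\gamma(Y)$. Let $\D$ be the family of these sets, so that $|\D|\le2^{|\Sigma|2^n}$. The public strategies with $\Sigma'=\Sigma_o$ correspond to the supervisors of Lemma~\ref{lem:merge}, and Lemma~\ref{lem:game} gives the bounds.
\end{proof}

\subsection{Lower Bounds}
A \emph{covering game} consists of an arena and an auditor. The \emph{arena} is a partial deterministic automaton $(U,\Theta,\eta,p_0)$ with no transition into $p_0$. Each state belongs to one of two players, Builder and Checker, who chooses the next letter there. A \emph{play} is a string generated by the arena.

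The \emph{auditor} is a nondeterministic automaton over $\Theta$ with state set $R$. It has a set $R_0\subseteq R$ of states without incoming transitions, and a set $I(p)\subseteq R_0$ for every $p\in U$. A play $w$ is \emph{covered} if, for every factorization $w=xy$ with $x\ne\eps$, the auditor has a run on $y$ from a state of $I(\eta(x))$. Builder \emph{wins} if she has a strategy that provides a move whenever it is her turn and under which every finite play is covered.

\begin{construction}\label{con:cover}
Given a covering game, we define a scheme $H$ with labels $\Theta\cup\{\tau,?\}$. Its vertices are $\mathit{ask}$, $\mathit{good}$, $\mathit{bad}$, and the tuples $(p,r)$ and $(p,r,a)$, where $p\in U$, $r\in R\cup\{\top\}$, and $\eta(p,a)$ is defined. The initial vertex is $(p_0,\top)$.
\begin{enumerate}
\item An edge labeled $\tau$ leads from $(p,r)$ to $(p,r,a)$. We say that it \emph{announces} $a$. It is controllable if $p$ belongs to Builder. No other edges are controllable.
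\item An edge labeled $a$ leads from $(p,r,a)$ to $(\eta(p,a),r')$ if the auditor has a transition $(r,a,r')$, or if $r=\top$ and $r'\in\{\top\}\cup I(\eta(p,a))$.
\item If $p$ belongs to Builder, there are edges $(p,r)\xrightarrow{\tau}\mathit{ask}\xrightarrow{?}\mathit{bad}$ and $(p,\top,a)\xrightarrow{?}\mathit{good}$.
\end{enumerate}
The secret vertices are $\mathit{bad}$ and the pairs $(p,r)$ with $p\ne p_0$ and $r\notin R_0$. All other vertices are nonsecret.
\hfill$\diamond$
\end{construction}

\begin{lem}\label{lem:cover}
For every $\Sigma_s\supseteq\Sigma_o$, the DES $G(H)$ is $\infty$-enforceable if and only if Builder wins.
\end{lem}
\begin{proof}
For a play $w=a_1\cdots a_t$, let $\tilde w=\tau a_1\cdots\tau a_t$. The \emph{main path} of $w$ is the path labeled $\tilde w$ in which all vertices have the second component $\top$.

If $G(H)$ is $\infty$-enforceable, then $H$ has an $\infty$-opaque policy $\Pi$ by Lemma~\ref{lem:des}. Let $W$ be the set of plays whose main paths belong to $\Pi$. It contains $\eps$ and is closed under Checker's moves. If Builder is to move after $w\in W$, then a path of $\Pi$ labeled $\tilde w\tau?$ ends in $\mathit{bad}$. The alibi for its last position ends in $\mathit{good}$, and so it extends the main path of $w$ through some vertex $(\eta(w),\top,a)$. Hence $wa\in W$, and Builder can keep the play in $W$.

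If $xy\in W$ and $x\neq\eps$, the main path of $xy$ is secret at position $2|x|$. At this position, its alibi is in a vertex $(\eta(x),r)$ with $r\in R_0$. Since $r$ has no incoming transition, $r\in I(\eta(x))$. The rest of the alibi is a run of the auditor on $y$. Thus, all plays of $W$ are covered.

Conversely, let $\sigma$ be a winning strategy. Let $\Pi$ consist of the paths in which every controllable edge taken after a label $\tilde w$ announces $\sigma(w)$. This is a policy, and its labels have the forms $\tilde w$, $\tilde w\tau$, and $\tilde w\tau?$, where $w$ is consistent with $\sigma$. A final secret position in $\mathit{bad}$ has an alibi through $(\eta(w),\top,\sigma(w))$. Every other secret position is $2|x|$, where $w=xy$ and $x\ne\eps$. A run of the auditor on $y$ gives an alibi labeled $\tilde w$. If needed, we extend it by uncontrollable edges, passing through $\mathit{ask}$ when it is Builder's turn.

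Hence $\Pi$ is $\infty$-opaque, and $K(\Pi)$ is $\infty$-SO by Lemma~\ref{lem:des}. A supervisor can decode $w$ from the events of $\Sigma_o$ and enable $c_e$ exactly for the controllable edges $e$ that announce $\sigma(w)$. At most one of them leaves each vertex. The state $\mathit{err}$ is therefore not reached, and the closed-loop language is $K(\Pi)$.
\end{proof}

\begin{thm}\label{thm:lower}
For DESs with $|\Sigma_o|=2$ and no neutral states, deciding $\infty$-enforceability is
\begin{enumerate}
\item 2\Exp-hard, both for $\Sigma_s=\Sigma_o$ and for $\Sigma_s=\Sigma$;
\item 3\Exp-hard for $\Sigma_o\cup\Sigma_c\subseteq\Sigma_s$.
\end{enumerate}
\end{thm}
\begin{proof}
The classes 2\Exp{} and 3\Exp{} consist of the languages decided by alternating Turing machines in exponential and doubly exponential space, respectively \citep{CKS1981}. Fix such a machine, with binary branching and with all computations halting, and fix an input. We write its configurations as strings of length $2^m$ in case (1) and $2^{2^m}$ in case (2), where $m$ is polynomial in the input length.

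In every step, Builder chooses a bit and then Checker chooses a bit. Existential states use the first bit, and universal states use the second. The pair $c$ of these bits determines a local update rule $\varphi_c$ on windows. Accepting configurations repeat, and $\varphi_c$ is undefined if the middle symbol carries the rejecting state. The input is accepted if and only if Builder can keep the configurations defined forever.

\emph{Proof of (1).} We construct a covering game of polynomial size. A play begins with a start letter, after which Builder writes rows. A \emph{row} is a sequence of cells. A \emph{cell} consists of a marker, an $m$-bit \emph{address} with the most significant bit first, and a window, written as one letter. The arena ensures the following:
\begin{itemize}
\item the first address of a row consists of zeros, and the row ends with the first cell whose address consists of ones;
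\item consecutive windows of a row fit, the first begins with $\#$, and the last ends with $\#$;
\item the middle symbols of the first row spell the input, with the initial state in the first cell, followed by blanks.
\end{itemize}
After a row, Checker may continue. The players then choose $c$, which the arena remembers, and the next row follows. Except after the first row, he may instead call a \emph{check}. He then writes an address, Builder answers with a window $\omega^*$, and the play ends in a state of Checker.

The auditor runs a copy of the arena, and its task depends on where it starts.
\begin{itemize}
\item \emph{Counter test.} It starts just before the $i$th bit of a cell's address. It computes the $i$th bit of the successor address, which differs from the present bit exactly if all later bits are ones. If the row has a next cell whose $i$th address bit is different from the computed one, it blocks.
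\item \emph{Cell test.} It starts just before a cell's marker. It guesses $i$, and stores the $i$th address bit and the window $\omega$ of the cell. It blocks only if a check is called at the end of this row or of the next one, the checked address has the same $i$th bit, and the answer is \emph{wrong}. For a check at the end of this row, the answer is wrong unless $\varphi_c(\omega^*)$ is the middle symbol of $\omega$. For a check at the end of the next row, it is wrong unless $\omega^*=\omega$.
\end{itemize}
Started anywhere else, the auditor never blocks. Notice that all runs of a cell test block exactly if the address of that cell is checked in one of these two ways and the answer is wrong.

If the input is accepted, Builder wins by following an accepting strategy, writing the true configurations, and answering a check with the addressed window of the previous row. Conversely, consider a winning strategy. By the counter tests, every row is completed and has consecutive addresses. Its windows are thus those of a string of length $2^m$. After any row but the first, Checker may check any address. The two cell tests for this address imply that the new symbol is the value of $\varphi_c$ on the old window. In the plays without a check, Builder therefore keeps the configurations defined forever, and the input is accepted. Lemma~\ref{lem:cover} completes the proof of (1).

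\emph{Proof of (2).} An address now has $2^m$ bits. We write it as a sequence of \emph{items}, each consisting of a separator, an $m$-bit \emph{index}, and one address bit. Builder writes all separators and indices, including those of the checked address, where Checker writes only the address bits. The arena ensures that the first index of an address consists of zeros, and that the address ends with the first item whose index consists of ones. The counter test from (1), applied to the indices within an address, forces them to be consecutive.

The two tests on addresses can no longer store the number $i$. Instead, each of them \emph{selects} one item in its own address and one in the second address it inspects, if there is one. A selection is made when the separator is read. The counter test starts just before a separator and first selects that item, while the cell test guesses its first item. Both guess their second item, and block if the second address ends without a selection. They then use the bits of the selected items in place of the $i$th bits.

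Let $H$ be the scheme of this game, which has polynomial size. Call a path or a run \emph{legal} if the second selected index, as far as it has been announced or read, agrees with the first. If only legal runs count in the definition of a covered play, the tests have the same meaning as in (1). Thus, under this restriction, Builder wins if and only if the input is accepted.

The proof of Lemma~\ref{lem:cover} shows that she wins under this restriction if and only if $H$ has an $\infty$-opaque policy consisting of legal paths. In one direction, legal alibis give legal runs. In the other, we keep only the legal paths of the policy defined by $\sigma$. They form a policy, because a path can become illegal only by announcing an index bit, and such an edge is controllable. The alibis constructed in that proof from legal runs and main paths are legal.

It remains to force legality. For $1\le i\le m$, a deterministic automaton $D_i$ of polynomial size reads the edges of a path, stores the $i$th bit of the first selected index, and reports an error if a different $i$th bit of the second is announced. Let $G'$ have a new nonsecret initial state, from which new uncontrollable events $d_1,\dots,d_m$ lead to $m$ copies of $G(H)$. The $i$th copy runs $D_i$ in parallel, feeding it the edge $e$ on the event $u_e$. If $D_i$ reports an error, this event leads to $\mathit{err}$ instead. Let $\Sigma_o=\{0,1\}$, and let $\Sigma_s$ contain all events except $d_1,\dots,d_m$. Then $\Sigma_o\cup\Sigma_c\subseteq\Sigma_s$.

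A supervisor $f$ of $G'$ does not know which copy is running. It is therefore a fully observing supervisor of $G(H)$, applied to all the copies. If $\Pi_f$ contains an illegal path, some copy reaches $\mathit{trap}$, which violates opacity. Otherwise,
\[
L(f/G')=\{\eps\}\cup\{d_1,\dots,d_m\}\,L(f/G(H)).
\]
Since the initial vertex of $H$ is nonsecret, this language is $\infty$-SO if and only if $L(f/G(H))$ is. By Lemma~\ref{lem:des}, $G'$ is $\infty$-enforceable if and only if $H$ has an $\infty$-opaque policy consisting of legal paths.
\end{proof}

\subsection{Weak versus Strong Infinite-Step Opacity}
Let $G$ have no neutral states. A prefix-closed language $K\subseteq L(G)$ is \emph{strongly infinite-step opaque} if every $s\in K$ has the same observation as a string of $K$ none of whose prefixes leads to $Q_S$ \citep{Falcone2015,BM2023}. The verification problems for the weak and the strong notion are polynomially equivalent, since both are \textsc{PSpace}-complete. For enforcement, this equivalence fails unconditionally.

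\begin{cor}
Consider DESs without neutral states. For $\Sigma_s=\Sigma$, there is no polynomial-time many-one reduction from enforceability of weak infinite-step opacity to enforceability of strong infinite-step opacity. On the class $\C_1$, the strong problem is decidable and the weak problem is not.
\end{cor}
\begin{proof}
Add to the states of $G$ a bit recording whether $Q_S$ has been visited, and declare a state secret if the bit is set and nonsecret otherwise. Strong infinite-step opacity becomes $0$-SO of this system. The second claim follows from Theorems~\ref{thm:main} and~\ref{thm:finite}.

For $\Sigma_s=\Sigma$, we obtain the problem solved by \citet{Dubreil2010}, which is in \Exp. Indeed, for $k=0$ and $\Sigma'=\Sigma_o$, every reachable position in the game of Lemma~\ref{lem:game} consists of a single set of states, and the family $\D$ in the proof of Theorem~\ref{thm:upper}(2) has size $2^{O(n|\Sigma|)}$. The first claim now follows from Theorem~\ref{thm:lower} and the time hierarchy theorem.
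\end{proof}

\section{Conclusions}
We proved that the existence of a publicly known supervisor enforcing weak infinite-step opacity is undecidable for finite systems, even if the supervisor sees every event that the intruder sees. Under this inclusion, either unobservable controllable events or neutral states suffice for undecidability, and excluding both restores decidability. We determined the complexity of all decidable cases of Table~\ref{tab}. Thus, three distinctions that do not affect the complexity class of verification each separate a decidable control problem from an undecidable one: finite and infinite $k$, strong and weak opacity, and the absence and presence of neutral states.

Our reductions use two events observable to the intruder. We leave open the case of a single such event, which models an intruder who sees only the ticks of a clock. We also do not address current-state opacity under incomparable observations.

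\end{document}
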